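# The exact throughput cost of learning slowly varying channels in wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless network whose channel statistics follow a hidden Markov chain that moves at rate $\delta$ per slot, and whose controller observes only the links it activates. We determine how much of the stability region is lost to learning. Under arbitrary interference constraints, the throughput constraint in direction $p$ tightens by $\Gamma(p)\sqrt\delta+o(\sqrt\delta)$, where $\Gamma(p)$ is given by a probing problem that does not involve $\delta$. For independent birth–death fading channels, we solve this problem in closed form on every network where greedy scheduling always finds a maximum weight set. The solution depends on a new information number, built from the running minimum of a likelihood ratio, and is attained by greedy scheduling with an explicit index. For all other networks, a convex program determines $\Gamma$ up to the square root of a logarithm.

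*Keywords:* Wireless networks, Transmission scheduling, Stability region, Hidden Markov channels

## 1. Introduction

A wireless scheduler should favor links whose channels are currently good. Often the only way to learn that a channel has improved is to transmit on it, which silences the links that conflict with it. If the channel statistics never changed, this cost could be paid once. In practice they drift, so the network must keep testing links that it believes to be poor, and learning takes a permanent share of the throughput.

When the statistics are known, max-weight scheduling stabilizes every arrival rate inside the stability region [2,3], and greedy scheduling stabilizes a guaranteed fraction of that region [4]. Stahlbuhk, Shrader and Modiano [1] showed that the greedy guarantee survives when the mean capacities are fixed but unknown. Their policy runs the greedy algorithm on upper confidence bounds and restarts in every frame. They also simulated it with means driven by a slow Markov chain, and found that its backlog closely follows that of a greedy scheduler that knows the means. This experiment raises a question that their theorems do not cover. When the statistics keep changing, how close to the informed scheduler can any policy come?

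In this work, we answer this question exactly to leading order in the switching rate $\delta$. For link weights $p$, the least possible loss of weighted throughput is
$$\Gamma(p)\sqrt\delta+O\big(\delta^{4/7}\log(1/\delta)\big).$$
This holds for every interference constraint and allows correlated links. For independent birth–death channels under a matroid constraint,
$$\Gamma(p)=\sum_s\pi(s)\sum_{e\text{ idle in state }s}\sqrt{2\,\kappa_e\,\alpha_e\,a_e\,b_e}.$$
Here $\pi$ is the stationary law of the channel state, $\delta\alpha_e$ is the rate at which link $e$ improves, $a_e$ is the cost of testing it for one slot, and $b_e$ is the cost per slot of overlooking its improvement. The number $\kappa_e$ measures how hard the improvement is to recognize. It is not a fixed multiple of an inverse Kullback–Leibler divergence. The formula is attained by a frame-based greedy policy, as in [1], with the confidence bound replaced by a different index.

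We then consider queues with random arrivals. The same function $\Gamma$ describes the stability region up to $o(\sqrt\delta)$, and one policy attains this region without knowing the arrival rates. In particular, no learning policy matches the informed greedy scheduler under drifting statistics, even on two links.

Scheduling under changing statistics has been studied since [1]. Yang, Srikant and Ying [5] combine max-weight with discounted confidence bounds, and Nguyen and Modiano [6] use a sliding window. Both give sufficient conditions for stability. For Markov on/off channels whose state is revealed on use, the stability region has been described as a limit of linear programs [7] and enclosed between inner and outer bounds [8]. Our results give matching necessary and sufficient conditions for noisy channels with many states, in the regime of slow variation.

Section 2 gives the model, and Section 3 reviews related results on bandits and change detection. Section 4 presents the probing problem and the algorithm, which Section 5 analyzes. Section 6 treats the stability region, Section 7 gives the convex program, and Section 8 works out an example.

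## 2. Network model and problem formulation

The network has a finite set $E$ of links and a family $\mathcal M$ of permitted activation sets. Under primary interference, $\mathcal M$ consists of the matchings of a graph. We assume no structure on $\mathcal M$ except in Section 5.2.

The channel statistics are described by a hidden state in a finite set $\mathcal S$. Fix an irreducible continuous-time Markov chain on $\mathcal S$ with jump rates $\alpha(s,j)$, $j\ne s$, and stationary law $\pi$. The state $S_t$ in slot $t$ is the position of this chain at time $\delta t$. The controller does not influence it.

In slot $t$ the controller chooses $M_t\in\mathcal M$, using its past observations and private randomness. It then observes the capacities $Y_t\in[0,1]^{M_t}$ of the active links. Given the state trajectory and the past, $Y_t$ has law $P_{S_t,M_t}$.

Let $p$ be a vector of nonnegative link weights that sum to one. The value of $M$ in state $s$ is
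$$w_s(M)=\mathbb E_{Y\sim P_{s,M}}\sum_{e\in M}p_eY(e).$$
Fix a maximizer $M_s$, and define the gap $\Delta_s(M)=w_s(M_s)-w_s(M)\in[0,1]$. A scheduler that knows $S_t$ earns $V(p)=\sum_s\pi(s)w_s(M_s)$ per slot. The regret of a policy and the least achievable loss are
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}(M_t),\qquad \ell_\delta(p)=\inf_{\text{policies}}\ \liminf_{T\to\infty}\frac{R(T)}T. \tag{1}$$

### 2.1. Notation and additional assumptions

Each $P_{s,M}$ has finite support. We say that $M$ *separates* $s$ and $j$ if $P_{s,M}\ne P_{j,M}$, and we assume that any two states are separated by some set. The controller knows the model but not the state. Section 5.1 explains why knowledge of the model does not affect the long-run loss.

We take $\delta$ to be sufficiently small. Constants in $O(\cdot)$ may depend on $E$, $\mathcal M$, $\alpha$ and the laws $P_{s,M}$, but never on $p$ or $\delta$. Logarithms are natural, and $x_+=\max\{x,0\}$.

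## 3. Scheduling with changing channel statistics

For fixed statistics, the optimal regret is known together with its leading constant. The constant is a sum of gaps divided by Kullback–Leibler divergences [9] or, in structured problems, the value of a linear program [10]. For matroids, basis exchange splits the regret into one term per element [11,12]. We use that idea in Section 5.2.

For statistics that change abruptly, Garivier and Moulines [13] showed that square-root regret is unavoidable and attained it up to logarithmic factors. Zhou et al. [14] obtained similar bounds for combinatorial problems. These results suggest the order $\sqrt\delta$ in (1), but they do not identify the leading term.

Problem (1) is also a restless bandit. For two-state channels that are observed without noise, myopic scheduling is optimal when the channels are identical and positively correlated [15], the Whittle index is known [16], and constant-factor approximations exist [17]. Structural results for noisy observations appear in [18]. To our knowledge, the leading term of (1) has not been determined even for two conflicting links with noisy feedback.

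The closest ideas come from change detection. The statistic $r_j$ below is that of Shiryaev and Roberts [19,20]. For a single Brownian signal with an adjustable sampling rate, Assaf [21] showed that one should sample in bursts whenever the posterior passes a threshold; see also [22,23]. For a single unit that is inspected without error, the square-root rule is classical [24]. Our potential function follows the method of representing value functions through running extrema [25]. We contribute the exact solution for arbitrary discrete observation laws, the reduction of network scheduling to a probing problem, and the resulting description of the stability region.

## 4. Learning by sequential probing

### 4.1. The probing problem

Fix $p$ and a state $s$. The *alternatives* are the states $j$ with $\alpha(s,j)>0$. Alternative $j$ has weight
$$\beta_j=\alpha(s,j)\,\Delta_j(M_s).$$

A *plan* with horizon $H$ is an almost surely finite sequence of probes $(t_i,M_i)$, with $0\le t_1\le t_2\le\dots\le H$. Probe $i$ takes no time and returns a fresh sample $Y_i\sim P_{s,M_i}$. The earlier results and private randomness determine whether there is another probe, and if so its time and set. Define
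$$L_i(j)=\frac{P_{j,M_i}(Y_i)}{P_{s,M_i}(Y_i)},\qquad \Pi_j(\nu,t)=\prod_{i:\ \nu<t_i\le t}L_i(j),\qquad r_j(t)=\int_0^t\Pi_j(\nu,t)\,d\nu .$$
Thus $r_j$ starts at zero, grows at unit rate, and is multiplied by $L_i(j)$ at probe $i$. The *cost* of the plan is
$$\mathbb E\Big[\sum_i\Delta_s(M_i)+\sum_j\beta_j\int_0^Hr_j(t)\,dt\Big]. \tag{2}$$
We call its two parts the probing cost and the delay cost. Let $W(H)$ be the infimum of (2) over all plans.

One unit of plan time will correspond to $\delta^{-1/2}$ slots. To interpret the delay cost, write $D_j(\nu,t)=\mathbb E\,\Pi_j(\nu,t)$. If the state jumped to $j$ at time $\nu$, this would be the probability of getting past time $t$ with finitely many probes, none with a result impossible under $s$. A plan can therefore signal a change by probing without end.

We use two facts repeatedly.

- **(F1)** Each $L_i(j)$ has conditional mean at most one. By optional stopping, $D_j(\nu,t)$ is at most one and is nonincreasing in $t$. Hence $\mathbb E\,r_j(t)\le t$.
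- **(F2)** Independent plans can be *merged* by performing their probes in time order. Their probing costs add and their functions $D_j$ multiply. So each $D_j$ of the merged plan is at most that of any constituent.

### 4.2. Testing a single alternative

Let $P\ne P'$ be finitely supported laws. Let $L,L_1,L_2,\dots$ be independent copies of $P'(Y)/P(Y)$ with $Y\sim P$. Put $m_n=\min_{0\le i\le n}L_1\cdots L_i$, where the empty product is one, and define
$$U_1=\sum_{n\ge0}\mathbb E\,m_n,\qquad U_2=\sum_{n\ge0}\mathbb E\,m_n^2,\qquad \kappa(P,P')=\frac{U_1^2}{U_2}. \tag{3}$$
With $\rho=\mathbb E\sqrt L<1$ we have $\mathbb E\,m_n\le\mathbb E\sqrt{m_n}\le\rho^n$. Therefore
$$1\le U_2\le U_1\le 1/(1-\rho). \tag{4}$$
If one sample reveals which law is in force, then $\kappa=1$.

**Lemma 1.** *Let $\phi(x)=1-(1-x)_+^2$ and $h(r)=\sum_{n\ge0}\mathbb E\,\phi(rm_n)$ for $r\ge0$. Then:*

1. *$h$ is concave, nondecreasing and continuously differentiable, with $h(0)=0$ and $h(r)=o(r)$ as $r\to\infty$;*
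2. *$h'(r)\ge2U_1-2U_2r$, with equality for $r\le1$;*
3. *$\mathbb E\,h(rL)\ge h(r)-1$, with equality for $r\ge1$.*

**Proof.** The function $\phi$ has the properties in (1), and $0\le\phi'\le2$. Since $U_1<\infty$, dominated convergence transfers them to $h$. It also gives $h'(r)=\sum_n\mathbb E[2m_n(1-rm_n)_+]$, which proves (2) because $m_n\le1$.

For $n\ge1$ write $m_n=\min\{1,L_1m'_{n-1}\}$, where $m'$ is built from $L_2,L_3,\dots$. Then
$$h(r)=\phi(r)+\sum_{n\ge0}\mathbb E\min\{\phi(r),\ \phi(rL_1m'_n)\}\le1+\mathbb E\,h(rL_1).$$
Equality holds when $\phi(r)=1$, that is, when $r\ge1$. □

**Lemma 2.** *Let $a,\beta>0$, and set $\theta=\sqrt{2aU_2/\beta}$ and $\gamma=\sqrt{2\kappa a\beta}$. Suppose $r$ starts at zero and grows at unit rate. At each of $N$ adaptively chosen probes in $[0,H]$, it is multiplied by a copy of $L$ independent of the past. Put $J=\mathbb E[aN+\beta\int_0^Hr\,dt]$.*

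1. *Every probing rule has $J\ge\gamma H-a\,h(H/\theta)$.*
2. *For $u>0$, let the **threshold rule** probe at each multiple of $u$ for as long as $r>\theta$. It has $J\le(\gamma+\beta u)H$.*

**Proof.** Let $g(r)=a\,h(r/\theta)$. By Lemma 1,
$$g'(r)+\beta r\ge\gamma,\qquad a+\mathbb E\,g(rL)-g(r)\ge0. \tag{5}$$
The first relation is an equality for $r\le\theta$, and the second for $r\ge\theta$.

Stop at time $H$ or just after the $k$th probe, whichever comes first, and call this time $\sigma_k$. By (5), the expected cost so far is at least $\gamma\,\mathbb E\sigma_k-\mathbb E\,g(r)$, with $r$ evaluated on stopping. Since $\mathbb E\,r\le H$, concavity gives $\mathbb E\,g(r)\le g(H)$. Letting $k\to\infty$ proves (1).

Under the threshold rule, every probe is made at $r>\theta$. While time advances, $r\le\theta+u$, so $g'(r)+\beta r\le\gamma+\beta u$ by concavity. Since $g\ge0$, the stopped cost is at most $(\gamma+\beta u)H$. Letting $k\to\infty$ proves (2), and shows that $\mathbb EN<\infty$. □

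### 4.3. Online learning algorithm

Set
$$n=\lceil\delta^{-4/7}\rceil,\qquad u=\sqrt\delta,\qquad H=nu,\qquad \eta=H^{-3},\qquad K=\lceil H^6\rceil. \tag{6}$$
Then $\delta n=Hu$, $\delta n^2=H^2$ and $H^7u=O(1)$. A *grid plan* probes only at the times $u,2u,\dots$. The algorithm takes one grid plan for each state and restarts every $n$ slots.

> **Algorithm 1 (one frame of $n$ slots).**
>
> 1. *Identify.* Activate each set of a fixed family that separates all states $O(\log(1/\delta))$ times. Let $\hat s$ be the maximum likelihood state.
> 2. *Follow the plan for $\hat s$.* For $k=1,2,\dots$, activate $M_{\hat s}$ for one *ordinary* slot. Then perform the probes that the plan prescribes at time $ku$, using one slot for each.
> 3. *Alarm.* Leave Step 2 if a probe result is impossible under $\hat s$, or if the plan asks for more than $K$ probes in total. Repeat the identification, and activate the best set for the new estimate until the frame ends.

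We choose the number of repetitions so that identification errs with probability at most $\delta$ when the state stays fixed. This is possible because, after $i$ repetitions, a given wrong state has likelihood at least that of the true state with probability at most $\rho^i$, for a fixed $\rho<1$.

## 5. Performance analysis

### 5.1. Regret bounds

We first show that the probing problem has a cost per unit time, and that nearly free probes have little effect on it. Both lemmas are proved in Appendix A.

**Lemma 3.** *The limit $C_s(p)=\lim_{H\to\infty}W(H)/H$ exists and is $O(1)$. For $H\ge2$,*
$$C_s(p)H-O(\log H)\le W(H)\le C_s(p)H.$$

Given $H\ge2$, call $M$ *cheap* if $\Delta_s(M)\le H^{-2}$. Call an alternative *concealed* if no cheap set separates it from $s$. Let $W^-(H)$ be the optimal cost when only the concealed alternatives are counted in (2). The *surcharged cost* of a plan is (2) plus $H^{-3}$ times its expected number of probes. Let $W^+(H)$ be its infimum.

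**Lemma 4.** *For $H\ge2$,*
$$W^-(H)\le W(H)\le W^+(H)\le W^-(H)+O(1).$$
*With the parameters (6), some grid plan has surcharged cost at most $C_s(p)H+O(1)$.*

We call such a grid plan *efficient*, and define
$$\Gamma(p)=\sum_s\pi(s)\,C_s(p).$$

**Theorem 1.** *Consider $n$ consecutive slots that begin in state $s$.*

1. *Every policy, even one that is told $s$, has regret at least $C_s(p)H-O(\log(1/\delta))$ over these slots.*
2. *Algorithm 1 with efficient plans has regret at most $C_s(p)H+O(\log(1/\delta))$.*

*Consequently, for every network and uniformly in $p$,*
$$\ell_\delta(p)=\Gamma(p)\sqrt\delta+O\big(\delta^{4/7}\log(1/\delta)\big). \tag{7}$$

The two bounds are proved in Appendix B. To obtain (7), apply them to consecutive frames, conditioning on the past and on the state at the start of each frame. The law of that state tends to $\pi$, and $H/n=\sqrt\delta$.

Each $\ell_\delta$ is Lipschitz in $p$, because the gaps are. By (7), $\Gamma$ is a uniform limit of continuous functions, and so is continuous.

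The same long-run loss can be reached knowing only the finite set of possible capacity values. Since the channel does not react to the controller, the rewards of all deterministic $N$-slot decision trees can be drawn in advance for every block of $N$ slots. The adversarial bandit algorithm Exp3 [26] then earns as much in the long run as the best tree. Letting $N$ grow slowly matches Algorithm 1, although convergence is far slower.

### 5.2. A closed form and a greedy index

We now solve the probing problem for the standard finite-state model of fading. The channels are *independent birth–death channels* if the following conditions hold.

- The state is a vector $s=(s_e)$ of link levels, which evolve independently by steps of $\pm1$.
- Given the state, the capacities are independent, and the law of $Y(e)$ depends only on $e$ and $s_e$.
- The mean capacity $\mu_e(s_e)$ is strictly increasing in the level.

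Suppose also that $\mathcal M$ consists of the independent sets of a matroid and contains every single link. Matroids are exactly the subset-closed families on which the greedy algorithm always finds a maximum weight set. Examples include a single collision domain, a downlink that serves several users at a time, and users that must be assigned to distinct access points within range.

Fix $s$, and take $M_s$ to be a greedy basis for the weights $x_e=p_e\mu_e(s_e)$. For $e\notin M_s$, let $\tau_e$ be the least weight of a link $f\in M_s$ such that $M_s-f+e\in\mathcal M$. With $x_e^+=p_e\mu_e(s_e+1)$, put
$$a_e=\tau_e-x_e\ge0,\qquad b_e=(x_e^+-\tau_e)_+ .$$
Let $\alpha_e$ be the rate at which $e$ steps up. Let $\kappa_e$ and $U_{2,e}$ be the quantities in (3) for the laws of $Y(e)$ at levels $s_e$ and $s_e+1$. Links at their top level are never tested and contribute zero to (9).

The *greedy index plan* works as follows. Each link $e\notin M_s$ keeps a counter $Z_e$, initially zero. The counter increases by one after each ordinary slot. At each of the link's own probes, it is multiplied by the likelihood ratio of level $s_e+1$ to level $s_e$. The index of the link is
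$$I_e=\frac{(x_e-\eta)+z_e\,x_e^+}{1+z_e},\qquad z_e=\frac{\delta\,\alpha_e\,Z_e^2}{2U_{2,e}}. \tag{8}$$

After each ordinary slot, the links outside $M_s$ take turns. On the turn of $e$, the greedy algorithm is run with $I_e$ in place of $x_e$, with ties broken against $e$. If it selects $e$, the resulting set is activated as a probe, $Z_e$ is updated, and the step is repeated. Otherwise the turn passes without using a slot.

Each step $j$ of a link inside $M_s$ with $\beta_j>0$ is watched by the threshold rule of Lemma 2, with $a=\eta$ and $\beta=\beta_j$. Those probes activate $M_s$ itself, so they do not change the schedule.

**Theorem 2.** *For independent birth–death channels under a matroid constraint,*
$$C_s(p)=\sum_{e\notin M_s}\sqrt{2\,\kappa_e\,\alpha_e\,a_e\,b_e}. \tag{9}$$
*The greedy index plan is efficient. Hence Algorithm 1 with this plan attains (7).*

The proof is in Appendix C. As in [1], each link computes its index from its own observations, although the turns and alarms require coordination. The exploration bonus behaves differently from a confidence bound. It initially grows with the square of the counter, and it saturates at the link's next level.

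## 6. Stochastic network control

Packets now arrive at link $e$ as an i.i.d. Bernoulli process $A_t(e)$ of rate $\lambda_e$, independent of the channels. The backlogs evolve as
$$Q_{t+1}(e)=\big(Q_t(e)-Y_t(e)\big)_++A_t(e),$$
with $Y_t(e)=0$ for $e\notin M_t$. An active link observes its capacity even if its queue is empty. The network is *rate stable* if $Q_t/t\to0$ almost surely. When $S_t$ is known, the stability region is [3]
$$\Lambda=\{\lambda\ge0:\ \langle p,\lambda\rangle\le V(p)\text{ for all }p\}.$$

Our policy divides time into periods of $\lceil\delta^{-2}\rceil$ frames. At the start of each period it sets $p=Q/\|Q\|_1$, or any $p$ if $Q=0$. It then runs Algorithm 1 with efficient plans for these weights. It does not use $\lambda$.

**Theorem 3.** *There is a constant $c$ such that the following hold with $\varepsilon_\delta=c\,\delta^{4/7}\log(1/\delta)$.*

1. *If some policy makes $\lambda$ rate stable, then $\langle p,\lambda\rangle\le V(p)-\Gamma(p)\sqrt\delta+\varepsilon_\delta$ for all $p$.*
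2. *If $\langle p,\lambda\rangle\le V(p)-\Gamma(p)\sqrt\delta-\varepsilon_\delta$ for all $p$, then the policy above is rate stable and has finite time-average expected backlog.*

**Proof.** Rate stability and bounded convergence give $\mathbb EQ_T/T\to0$. The backlog is at least the arrivals minus the offered service. Weighting by $p$ gives $\langle p,\lambda\rangle\le V(p)-\ell_\delta(p)$, since the arrivals serve only as private randomness for the policy. Part 1 now follows from (7).

For part 2, let $T\ge\delta^{-2}$ be the length of a period, and condition on everything up to its start. After $t$ further slots, the law of the state is within $O(e^{-c'\delta t})$ of $\pi$, for a fixed $c'>0$. By Theorem 1, the expected $p$-weighted service offered during the period is at least
$$T\big(V(p)-\Gamma(p)\sqrt\delta-O(\delta^{4/7}\log(1/\delta))\big)-O(1/\delta).$$
For $c$ large enough, this is at least $T(\langle p,\lambda\rangle+\varepsilon_\delta/2)$. The expected change of $\frac12\|Q\|_2^2$ over the period is therefore at most
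$$|E|T^2-\tfrac12T\varepsilon_\delta\|Q\|_1 .$$
Summing over periods bounds the time-average expected backlog. With bounded increments, such a bound implies rate stability [3]. □

**Corollary 1.** *Suppose $V(p)>0$ for all $p$. Let $\lambda\in\Lambda$ be such that $\mathcal P=\{p:\langle p,\lambda\rangle=V(p)\}$ is nonempty. Then the supremum of the factors $y$ for which $y\lambda$ can be stabilized is*
$$1-\sqrt\delta\,\max_{p\in\mathcal P}\frac{\Gamma(p)}{V(p)}+o(\sqrt\delta).$$

**Proof.** By Theorem 3, the reciprocal of this supremum is
$$\max_p\ \frac{\langle p,\lambda\rangle}{V(p)}\Big(1+\sqrt\delta\,\frac{\Gamma(p)}{V(p)}\Big)+o(\sqrt\delta).$$
The first factor is at most one, with equality exactly on $\mathcal P$. By compactness the maximizers approach $\mathcal P$ as $\delta\to0$, and continuity of $\Gamma/V$ gives the result. □

## 7. Extensions to other scheduling constraints

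Theorems 1 and 3 hold for every network, but (9) need not. Under primary interference, silencing one link may allow two others to be tested at once, so the tests no longer have separate costs. We now estimate $C_s(p)$ in the general model of Section 2.

Let $k$ be the number of alternatives to $s$, and assume $k\geq 1$. Define the squared Hellinger distances
$$d_j(M)=1-\sum_y\sqrt{P_{s,M}(y)P_{j,M}(y)}$$
and the convex program
$$G_s(p)=\inf_{v\in(0,\infty)^{\mathcal M}}\ \Big[\sum_Mv_M\Delta_s(M)+\sum_j\frac{\beta_j}{\sum_Mv_Md_j(M)}\Big]. \tag{10}$$
The variable $v_M$ represents the rate at which $M$ is probed.

**Theorem 4.** *For every network and channel model,*
$$\frac{G_s(p)}{\sqrt8}\ \le\ C_s(p)\ \le\ \sqrt{8\log(8k)}\ G_s(p).$$

The proof is in Appendix D. The factors do not depend on the channel laws. For independent birth–death channels $k\le2|E|$, so on any conflict graph (10) determines $\Gamma$ within a factor of order $\sqrt{\log(16|E|)}$.

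Theorem 4 also shows when the leading term is present. We have $C_s(p)>0$ exactly when some alternative with $\beta_j>0$ is not separated from $s$ by any set that is optimal in $s$.

## 8. An example

Let $P$ and $P'$ be Bernoulli laws with means $(1-\Delta)/2$ and $(1+\Delta)/2$, where $0<\Delta<1$, and let $q=(1-\Delta)/(1+\Delta)$. Under $P$, the log-likelihood ratio is a multiple of a simple random walk with drift $-\Delta$. So $m_n$ takes each of the values $1,q,q^2,\dots$ for $1/\Delta$ steps on average, and
$$U_1=\frac1{\Delta(1-q)},\qquad U_2=\frac1{\Delta(1-q^2)},\qquad \kappa=\frac1{\Delta^2}.$$
For comparison, the Kullback–Leibler divergence is $\Delta\log(1/q)$.

Now take two conflicting links. Each flips independently at rate $\delta$ between success probabilities $1/4$ and $3/4$, so $\kappa=4$. For $p_1/3\le p_2\le p_1$, the informed scheduler serves link 2 only when link 2 is good and link 1 is bad. This gives the corner $\lambda=(7/16,3/16)$ of $\Lambda$.

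Only two of the four states contribute to (9).

- When both links are bad, link 2 is tested, with $a=(p_1-p_2)/4$ and $b=(3p_2-p_1)/4$.
- When only link 2 is good, link 1 is tested, with $a=(3p_2-p_1)/4$ and $b=3(p_1-p_2)/4$.

Therefore
$$\Gamma(p)=\frac{\sqrt2+\sqrt6}{8}\sqrt{(p_1-p_2)(3p_2-p_1)},\qquad V(p)=\frac{7p_1+3p_2}{16}.$$
By Corollary 1, the fraction of this corner that learning policies can sustain is
$$1-\frac{\sqrt2+\sqrt6}{2\sqrt{15}}\sqrt\delta+o(\sqrt\delta).$$
The coefficient is about $0.499$. On this network the informed greedy scheduler is max-weight, and it sustains every fraction below one.

## 9. Conclusion

When channel statistics drift slowly, the throughput lost to learning is determined by a probing problem, and this problem gives the stability region up to $o(\sqrt\delta)$ under any interference constraint. For independent birth–death channels under a matroid constraint, the loss has a closed form and a greedy index policy attains it. For general matchings we identified the coefficient as a limit and estimated it by a convex program, but we have no closed form. We also do not claim that the error term in (7) is the best possible.

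## Appendix A. Proofs of Lemmas 3 and 4

We use the following device. A *reset* consists of one test for each alternative $j$, all performed at the same instant. The test for $j$ probes a set that separates $s$ and $j$ until the product of its own ratios $L_i(j)$ is at most $H^{-2}$. By Markov's inequality for the square root of that product, the test needs more than $i$ probes with probability at most $H\rho^i$. So a reset uses $O(\log H)$ probes in expectation. It multiplies each $r_j$ by an independent factor of mean at most $H^{-2}$.

**Proof of Lemma 3.** For each $j$ with $\beta_j>0$, take a separating set and the threshold rule with $a=u=1$ and $\beta=\beta_j$. Merging these rules gives $W(H)=O(H)$.

Next, split a plan with horizon $H+H'$ at time $H$. Given the first part, the second part is a plan with horizon $H'$. Discarding the pairs $\nu<H<t$ from the delay cost shows that $W(H+H')\ge W(H)+W(H')$. Since $W\ge0$, Fekete's lemma shows that $W(H)/H$ converges to its supremum $C_s(p)$.

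Finally, place $N$ independent copies of a nearly optimal plan on consecutive intervals of length $H$, and merge in a reset at each boundary. If $(\nu,t]$ contains $i\ge1$ resets, then $D_j(\nu,t)\le H^{-2i}$. Pairs $(\nu,t)$ in different intervals thus cost $O(NH^2\sum_{i\ge1}H^{-2i})=O(N)$. Hence $W(NH)\le N(W(H)+O(\log H))$. Divide by $N$ and let $N\to\infty$. □

**Proof of Lemma 4.** The inequalities $W^-\le W\le W^+$ are immediate.

Take a nearly optimal plan for $W^-$. A cheap probe has $L_i(j)=1$ for every concealed $j$, so the plan can omit it and simulate its result privately. Each remaining probe has gap above $H^{-2}$. The surcharge therefore multiplies the cost by at most $1+1/H$, which adds $O(1)$.

For each alternative that is not concealed and has $\beta_j>0$, merge in a threshold rule that probes a cheap separating set, with $a=2H^{-2}$ and grid step $1/H$. This value of $a$ covers both the gap and the surcharge. By Lemma 2, each such rule adds $O(1)$. Hence $W^+\le W^-+O(1)$.

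It remains to move a plan to the grid. Draw $\xi$ uniformly from $[0,u)$. Move a probe at time $t$ to time $ku$, where $k=\lceil(t-\xi)/u\rceil$. Discard it if $k\ge n$, and simulate it privately if $k=0$. The order of the probes is preserved, and neither the probing cost nor the surcharge increases.

Given $\xi$, the new value of $\mathbb E\int_0^Hr_j\,dt$ is
$$\frac{uH}2+u^2\sum_{0\le k<l<n}D_j(\xi+ku,\xi+lu)\ \le\ \frac{uH}2+u\sum_{0\le k<n}\int_{\xi+ku}^HD_j(\xi+ku,t)\,dt,$$
where $D_j$ belongs to the original plan and the inequality uses (F1). Averaging the last sum over $\xi$ gives the original value of $\mathbb E\int_0^Hr_j\,dt$. The cost thus rises by $O(uH)=O(1)$, and Lemma 3 completes the proof. □

## Appendix B. Proof of Theorem 1

Number the slots $1,\dots,n$, with $S_1=s$. Let $\mathbb E_s$ denote expectation when the state is frozen at $s$. For $2\le\nu\le n$, let $B_{\nu,j}$ be the event that the chain jumps exactly once during the frame, to $j$, between slots $\nu-1$ and $\nu$. Then
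$$(1-O(\delta n))\,\delta\alpha(s,j)\le\Pr(B_{\nu,j})\le\delta\alpha(s,j). \tag{B.1}$$
The probability of at least one jump is $O(\delta n)$, and that of at least two is $O(\delta^2n^2)$.

### B.1. The lower bound

We turn an arbitrary policy into a plan for $W^-(H)$.

If $j$ is concealed and $M$ is cheap, then $M$ and $M_s$ have the same values in state $j$ as in state $s$. Hence $\Delta_j(M)\ge\Delta_j(M_s)$. Let $L_t(j)$ be the likelihood ratio of the observation in slot $t$. Changing measure gives, for $t\ge\nu$,
$$\mathbb E[\Delta_j(M_t)\mid B_{\nu,j}]\ \ge\ \Delta_j(M_s)\ \mathbb E_s\Big[\mathbf 1_{\{M_t\text{ cheap}\}}\prod_{\nu\le i<t}L_i(j)\Big].$$
Define $Z_t(j)=\sum_{\nu=2}^t\prod_{\nu\le i<t}L_i(j)$, so that $Z_1(j)=0$ and $Z_{t+1}(j)=Z_t(j)L_t(j)+1$. Count only the trajectories with no jump and those with one jump to a concealed state. By (B.1), the regret is at least $(1-O(\delta n))X$, where
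$$X=\mathbb E_s\sum_{t=1}^n\Big[\Delta_s(M_t)+\delta\,\mathbf 1_{\{M_t\text{ cheap}\}}\sum_{j\text{ concealed}}\beta_jZ_t(j)\Big].$$
Since $\delta nH=O(1)$, it suffices to show that $X\ge C_s(p)H-O(\log H)$. We may therefore assume $X\le C_s(p)H=O(H)$.

Simulate the policy with the state frozen at $s$. When it chooses a cheap set, draw the observation privately and advance the plan's clock by $u$. When it chooses any other set, probe that set at the current clock time.

For concealed $j$, induction shows that $r_j\le uZ_t(j)$ just before slot $t$ is simulated. A cheap slot therefore adds at most $\delta Z_t(j)+\delta/2$ to $\int r_j\,dt$. So the expected cost incurred during the simulation is at most $X+O(\delta n)$.

The simulation ends at clock time $H-uN$, where $N$ is the number of slots that were not cheap. Each of these has gap above $H^{-2}$, so $\mathbb E_sN\le H^2X=O(H^3)$. At that time perform a reset, and make no further probes. This adds three costs.

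- The reset has probing cost $O(\log H)$.
- Each concealed $r_j$ has mean at most $H$ before the reset and at most $1/H$ after it. Carrying this amount to time $H$ costs $O(1)$.
- The further growth of the $r_j$ costs $O(\mathbb E_s(uN)^2)$. Since $uN\le H$, this is $O(H^4u)=O(1)$.

Thus $W^-(H)\le X+O(\log H)$. Lemmas 3 and 4 now give $X\ge C_s(p)H-O(\log H)$. □

### B.2. The upper bound

Identification takes $O(\log(1/\delta))$ slots. We charge the full regret $n$ to each of the following events:

- two or more jumps, which costs $O(\delta^2n^3)=O(H^3u)$;
- a jump during the first identification, which costs $O(\delta n\log(1/\delta))$;
- an error in an identification during which the state stays fixed, which costs $O(\delta n)$.

All three amounts are $O(1)$. Outside these events, $\hat s=s$.

If there is no jump, the only further regret comes from probes, and its expectation is at most the plan's probing cost. If there is a jump, the probes cost at most $K$. Their contribution is $O(\delta nK)=O(H^7u)=O(1)$.

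It remains to bound the regret in the other slots on the events $B_{\nu,j}$. Before slot $\nu$ the algorithm behaves as if the state were frozen. There are three cases.

*Case 1: an alarm occurs before slot $\nu$.* An efficient plan has surcharged cost $O(H)$, so it makes $O(H^4)$ probes in expectation. With the state frozen, an alarm therefore has probability $O(H^4/K)=O(H^{-2})$. Summing over $\nu$ and $j$, this case costs $O(\delta n\cdot H^{-2}\cdot n)=O(1)$.

*Case 2: slot $\nu$ is a probe.* With the state frozen, at most $K$ slots are probes. This case costs $O(\delta K\cdot n)=O(1)$.

*Case 3: slot $\nu$ is ordinary.* Say it is ordinary slot number $k+1$. Any alarm now follows the only jump, so no regret arises after a correct second identification. Until the alarm, each ordinary slot costs $\Delta_j(M_s)$.

The probes between ordinary slots $k+1$ and $l+1$ are those with plan times in $(ku,lu]$. If no alarm occurs, they are finite in number and all their results are possible under $s$. Given $B_{\nu,j}$, the probability that slot $\nu$ is ordinary slot $k+1$ and that ordinary slot $l+1$ is reached is therefore at most
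$$\mathbb E_s\big[\mathbf 1_{\{\text{slot }\nu\text{ is ordinary slot }k+1\}}\ \Pi_j(ku,lu)\big],$$
where the expectation refers to the plan for $s$. Summing over $\nu$ gives at most $D_j(ku,lu)$. By (B.1), this case costs at most
$$\sum_j\beta_j\,u^2\sum_{0\le k\le l<n}D_j(ku,lu).$$
For a grid plan, this equals the delay cost plus $O(uH)$.

Adding the contributions, the regret is at most the cost of the plan plus $O(\log(1/\delta))$. The plan is efficient, so the bound follows. □

## Appendix C. Proof of Theorem 2

We use Brualdi's exchange theorem [27]. For any two bases $B$ and $B'$ of a matroid, there is a bijection $f:B'\setminus B\to B\setminus B'$ such that $B-f(e)+e$ is a basis for every $e\in B'\setminus B$.

Extend any $M\in\mathcal M$ to a basis $B'$, and take $B=M_s$. The weights are nonnegative and $x_{f(e)}\ge\tau_e$, so
$$\Delta_s(M)\ge\Delta_s(B')=\sum_{e\in B'\setminus M_s}(x_{f(e)}-x_e)\ge\sum_{e\in M\setminus M_s}a_e. \tag{C.1}$$
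A single exchange attains gap $a_e$. Hence $a_e$ is the least gap of any set that contains $e$.

There are three kinds of alternatives.

- A link $e\notin M_s$ steps up. The best set containing $e$ then has value $w_s(M_s)-\tau_e+x_e^+$, and sets without $e$ keep their values. So $\beta_j=\alpha_eb_e$.
- A link outside $M_s$ steps down. Then $\beta_j=0$.
- A link in $M_s$ moves. Then $M_s$ separates $s$ and $j$, at gap zero.

*Lower bound.* Consider the alternative in which $e\notin M_s$ steps up, and write $r_e$ for its statistic. By conditional independence, a probe that does not contain $e$ leaves $r_e$ unchanged. A probe that contains $e$ multiplies $r_e$ by a fresh copy of that link's likelihood ratio. Let $N_e$ count the probes that contain $e$. By (C.1), every plan costs at least
$$\sum_{e\notin M_s}\mathbb E\Big[a_eN_e+\alpha_eb_e\int_0^Hr_e\,dt\Big].$$
Apply Lemma 2(1) to each term with $a_e\alpha_eb_e>0$, divide by $H$, and let $H\to\infty$. Since $h(r)=o(r)$, we find that $C_s(p)$ is at least the sum in (9).

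*Upper bound.* For each $e\notin M_s$ with $\alpha_eb_e>0$, use the threshold rule with $a=a_e+\eta$ and $\beta=\alpha_eb_e$, probing a set of gap $a_e$ that contains $e$. For each alternative of the third kind with $\beta_j>0$, use the threshold rule with $a=\eta$, probing $M_s$. Merge these rules. By Lemma 2(2) and (F2), the surcharged cost is at most
$$H\sum_{e\notin M_s}\sqrt{2\kappa_e\alpha_ea_eb_e}+O(H\sqrt\eta+Hu).$$
The last term is $O(1)$. Dividing by $H$ and letting $\delta\to0$ proves (9). The same bound then shows that the plan is efficient.

*The index.* The statistic kept by the rule for $e$ is $uZ_e$. It exceeds the threshold exactly when $z_eb_e>a_e+\eta$. By (8), this is equivalent to $I_e>\tau_e$. If $b_e=0$, neither inequality can hold.

If $I_e>\tau_e$, every maximum weight basis for the modified weights contains $e$ and has gap $a_e$ under the original weights. The greedy algorithm returns such a basis. If $I_e\le\tau_e$, it examines all other links of the circuit in $M_s+e$ before $e$, and so rejects $e$. The merged plan is therefore the greedy index plan. □

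## Appendix D. Proof of Theorem 4

Write
$$A(v)=\sum_Mv_M\Delta_s(M),\qquad F_j(v)=\sum_Mv_Md_j(M),\qquad B(v)=\sum_j\frac{\beta_j}{F_j(v)}.$$
Scaling $v$ by a factor multiplies $A$ and divides $B$ by that factor. Hence, for $c_1,c_2>0$,
$$\inf_v\ \big[c_1A(v)+c_2B(v)\big]=\sqrt{c_1c_2}\ G_s(p). \tag{D.1}$$

*Lower bound.* Let $f(r)=r/(1+r)$, and let $L$ be the ratio for $j$ in a probe of $M$. For $r>0$,
$$f(rL)-f(r)=\frac{r(L-1)}{(1+r)^2}-\frac{r^2(L-1)^2}{(1+r)^2(1+rL)}.$$
By Cauchy–Schwarz, $(1+\sqrt L)^2\le(1+rL)(1+1/r)$. The last fraction is therefore at most $(\sqrt L-1)^2$. Since $\mathbb EL\le1$,
$$\mathbb Ef(rL)-f(r)\ge(\mathbb EL-1)-\mathbb E(\sqrt L-1)^2=-2d_j(M). \tag{D.2}$$

By Lemmas 3 and 4, for each $H\ge2$ some plan has surcharged cost at most $C_s(p)H+O(1)$. Let $Hv_M<\infty$ be its expected number of probes of $M$, and let $\bar r_j=H^{-1}\mathbb E\int_0^Hr_j\,dt>0$. Follow $f(r_j/\bar r_j)$ over $[0,H]$. By (D.2) and Jensen's inequality for the convex function $f'$,
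$$1\ \ge\ \mathbb Ef\big(r_j(H)/\bar r_j\big)\ \ge\ \frac{Hf'(1)}{\bar r_j}-2HF_j(v).$$
As $f'(1)=1/4$, this gives $\bar r_j\ge1/(8F_j(v)+4/H)$.

Add a suitable amount of order $1/H$ to every coordinate of $v$. The resulting vector $v'$ satisfies $\bar r_j\ge1/(8F_j(v'))$ for all $j$. The cost per unit time is thus at least $A(v')+B(v')/8-O(1/H)$. Apply (D.1) and let $H\to\infty$.

*Upper bound.* Fix $v$, and set
$$\epsilon=\frac1{\log(8k)}<\frac12,\qquad \sigma_j=\frac1{\epsilon F_j(v)},\qquad \theta_j=k\sigma_j.$$
Let $M^j$ minimize $\Delta_s(M)/d_j(M)$ over the sets that separate $s$ and $j$. This minimum is at most $A(v)/F_j(v)$.

The plan probes each $M$ at the points of an independent Poisson process of rate $v_M$. In addition, whenever some $r_j\ge\theta_j$, it makes an *extra* probe of $M^j$ for one such $j$, and repeats until none remains.

To count the extra probes for $j$, take $h$ and $U_1$ for the pair $(P_{s,M^j},P_{j,M^j})$, and follow $h(r_j/\theta_j)$. By Lemma 1, it grows at rate at most $2U_1/\theta_j$ as time advances, and each extra probe for $j$ lowers it by one in expectation. No other probe raises it in expectation, because $h$ is concave and nondecreasing.

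Stopping as in Lemma 2 and using (4), the extra probes for $j$ occur at expected rate at most $2/(d_j(M^j)\theta_j)$. In particular, the plan is almost surely finite. The extra probes cost at most
$$\sum_j\frac{2A(v)}{F_j(v)\theta_j}=2\epsilon A(v)\le A(v)$$
per unit time. The total probing cost per unit time is at most $2A(v)$.

For the delay cost, convexity of $z\mapsto\mathbb EL^z$ on $[1/2,1]$ gives $\mathbb EL^{1-\epsilon}\le1-2\epsilon d_j(M)$ for a probe of $M$. Hence
$$e^{2\epsilon F_j(v)(t-\nu)}\,\Pi_j(\nu,t)^{1-\epsilon}$$
is a supermartingale in $t\ge\nu$.

We have $r_j(t+\sigma_j)=r_j(t)\,\Pi_j(t,t+\sigma_j)+r'$, where $\mathbb Er'\le\sigma_j$ by (F1). Let $y(t)=\mathbb E\,r_j(t)^{1-\epsilon}$. Subadditivity and concavity of $x^{1-\epsilon}$ give
$$y(t+\sigma_j)\le e^{-2}y(t)+\sigma_j^{1-\epsilon},$$
and also $y(t)\le\sigma_j^{1-\epsilon}$ for $t\le\sigma_j$. So $y(t)\le\sigma_j^{1-\epsilon}/(1-e^{-2})$ for all $t$. Since $r_j(t)\le\theta_j$ and $k^\epsilon\le e$,
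$$\mathbb E\,r_j(t)\le\theta_j^\epsilon\,y(t)\le4\sigma_j=\frac{4\log(8k)}{F_j(v)}.$$
Therefore $C_s(p)\le2A(v)+4\log(8k)B(v)$ for every $v$, and (D.1) completes the proof. □
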